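# Exact Limits of Priors and Certificates in Adversarially Robust Bayesian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian certificates for adversarially robust Bayesian linear regression grow with the ambient dimension $d$, even when the features have low rank. We determine how much another prior, posterior or temperature can gain. First, we find the trade-off between adversarial risk and KL divergence for every data distribution whose orientation is unknown to the prior. A budget of $K$ nats inflates the attack radius from $\delta$ to $\delta/\sqrt{1-e^{-2K/d}}$, up to convexification in $K$ and explicit lower-order terms. No prior does better, and isotropic Gaussians attain this law. Second, with $n\ll\delta^2d$ samples, no choice of prior, posterior or temperature brings the certificate appreciably below the risk of predicting zero, even with the exact cumulant generating function. Third, for data of fixed intrinsic dimension, we compute the smallest limiting risk that the robust posterior itself can have under any prior. Finally, we solve an example in which one observation identifies the optimal predictor, while the robust posterior needs $\delta^2d/(2-2\delta^2)$ observations to beat zero.

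## 1 Introduction

Averaging over a posterior is usually cheap for a linear model. Gaussian noise in the weights reduces the KL divergence from the prior, and only the part of the noise that meets the features affects the predictions. This is why PAC-Bayesian bounds for linear predictors can be independent of the dimension [Langford and Shawe-Taylor, 2002]. An adversary who sees the sampled weights can also exploit the rest of the noise.

Sabanayagam et al. [2025] introduced the *robust posterior*, the Gibbs posterior of the adversarial negative log-likelihood (NLL), and bounded its risk against such an adversary. In their standard certificate, the log-determinant involves only the nonzero eigenvalues of the Gram matrix. In their adversarial certificate (their Theorem 4.6), it is at least
$$\frac d{2n}\log\Big(1+\frac{2n\delta^2\sigma_p^2}{\sigma^2}\Big)$$
whatever the rank, where $\sigma_p^2$ and $\sigma^2$ are the prior and noise variances. Their analysis fixes the temperature, uses a Gaussian prior, and relaxes both the loss and its cumulant generating function (CGF). Any of these choices might be responsible, since point estimators have dimension-free guarantees under Euclidean attacks [Khim and Loh, 2018, Awasthi et al., 2020]. We therefore ask:

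*With the best possible prior, how robust can a posterior be, and how much of that robustness can PAC-Bayes certify?*

We answer this with matching upper and lower bounds, listed in Table 1. Our **contributions** are the following.

(i) In Section 3, we prove the *radius inflation law*, which gives the least adversarial risk available at each KL budget. It is non-asymptotic, assumes only second moments, and extends to all bounded losses.

(ii) In Section 4.1, we identify the best possible data-dependent term of the certificate. We also show that the whole certificate is uninformative for $n\ll\delta^2d$, however it is tuned.

(iii) In Section 4.2, we bound the true risk of the Bayes and robust posteriors from below, for every prior. For the robust posterior on data of fixed intrinsic dimension, we obtain the exact limit when $n$ is proportional to $d$.

| Quantity | Best value over all priors | Attained by | Result |
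|---|---|---|---|
| Adversarial risk at KL budget $K$ | $\breve G(K)$, see (3) | mixture of two isotropic Gaussians | Theorems 3.2, 3.3 |
| Data-dependent term of the certificate | $F(nt)$, see (5) | isotropic Gaussian | Corollary 4.1 |
| True risk of the robust posterior | $\mathcal E(\gamma)$, see (6) | uniform law on a sphere | Theorem 4.4 |

*Table 1: The three optimal values. Error terms and regimes are given in the statements.*

Section 5 works out an example, Section 6 covers scope and earlier work, and Section 7 concludes. The theorems are proved in the appendices.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $S^{d-1}$ for the unit sphere. Throughout, $d\ge2$ and $\delta>0$. The data distribution $\mathcal P$ on $\mathbb R^d\times\mathbb R$ is arbitrary, subject to
$$\sigma_x^2=\mathbb E\|x\|^2<\infty,\qquad m^2=\mathbb E y^2<\infty .$$
Priors $\pi$ and posteriors $\rho$ are arbitrary Borel probability measures on $\mathbb R^d$.

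### 2.1 Adversarial risk

We drop the additive constant in the Gaussian NLL and rescale $y$ and $\theta$ so that $2\sigma^2=1$. The adversarial NLL is then [Sabanayagam et al., 2025, Lemma 3.1]
$$\ell_\delta(\theta,(x,y))=\max_{\|\tilde x-x\|\le\delta}(y-\tilde x^\top\theta)^2=\big(|y-x^\top\theta|+\delta\|\theta\|\big)^2 .$$
Its expectation is $R_\delta(\theta)$, and its average over a sample $\mathcal D$ of size $n$ is $r_\delta(\theta)$. The zero predictor has risk $m^2$ at every radius, so a certificate is informative only below $m^2$. We put $R^*(\Delta)=\inf_\theta R_\Delta(\theta)$ and $R^*(\infty)=m^2$.

### 2.2 Posteriors and certificates

For an inverse temperature $t>0$, the robust posterior is
$$q_\delta(d\theta)\propto e^{-nt\,r_\delta(\theta)}\,\pi(d\theta).\tag{1}$$
The Bayes posterior is $q_0$. Sabanayagam et al. take $t=1$. Following Banerjee and Montúfar [2021], they start from certificates of the form
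$$\mathrm{Cert}(\rho,t)=\mathbb E_\rho[r_\delta]+\frac1t\left[\frac{\mathrm{KL}(\rho\|\pi)+\log(1/\beta)}n+\psi(t)\right],\tag{2}$$
where $1-\beta$ is the confidence level. The term $\psi$ aggregates the CGFs
$$\psi_\theta(t)=\log\mathbb E\exp\big(t\,[R_\delta(\theta)-\ell_\delta(\theta,(x,y))]\big).$$
The aggregates in use are $\sup_\theta\psi_\theta$, $\log\mathbb E_\pi e^{\psi_\theta}$ and $\frac1n\log\mathbb E_\pi e^{n\psi_\theta}$. By Jensen's inequality, each satisfies $\psi(t)\ge\mathbb E_\pi\psi_\theta(t)$. We assume nothing else about $\psi$.

### 2.3 Unknown orientation

A prior that knows the optimal predictor makes the problem trivial, so something must be hidden from it. We hide only the orientation of the features.

Let $U$ be a uniformly random orthogonal matrix and let $\mathcal P_U$ be the law of $(Ux,y)$. The risk under $\mathcal P_U$ is $R^U_\delta(\theta)=R_\delta(U^\top\theta)$. The learner observes $(Ux_i,y_i)_{i\le n}$, where $\mathcal D=(x_i,y_i)_{i\le n}$ is drawn from $\mathcal P$ independently of $U$. The posterior (1) and the certificate (2) are formed from this rotated sample and from $\mathcal P_U$.

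The prior may depend on $\mathcal P$, $n$ and $\delta$, but not on $U$. In particular, our lower bounds are minimax lower bounds over any rotation-invariant class of distributions containing $\mathcal P$. The model of Sabanayagam et al. is such a class.

## 3 The radius inflation law

For a budget $K\ge0$, define
$$a(K)=\sqrt{1-e^{-2K/d}},\qquad G(K)=R^*\!\left(\frac{\delta}{a(K)}\right),\tag{3}$$
and let $\breve G$ be the greatest convex minorant of $G$ on $[0,\infty)$. Both functions are nonincreasing and at most $m^2$. Our error terms are
$$\eta=\frac{\sigma_x}{\delta\sqrt d},\qquad c_-=\left(\frac{1-1/d}{1+\sqrt2\,\eta}\right)^2,\qquad c_+=(1+\eta)^2 .$$
Thus $\eta$ compares the typical size of one feature coordinate with the attack radius. For fixed $\sigma_x$ and $\delta$, we have $c_\pm=1+O(d^{-1/2})$.

The first step assigns an information cost to each individual predictor.

**Lemma 3.1 (Cost of a predictor).** *There is a measurable $J:\mathbb R^d\to[0,\infty)$, depending only on $\mathcal P$, such that for every $\theta$,*
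$$R_\delta(\theta)\ge c_-\,G(J(\theta))\qquad\text{and}\qquad \mathbb E_U\,e^{J(U^\top\theta)}\le d .$$

The cost is a function of the angle between $\theta$ and the cone of directions in which the features barely vary. This cone covers at least half of the sphere, so isoperimetry controls the angle whatever the spectrum of the features.

**Theorem 3.2 (Lower bound for every prior).** *Fix any prior $\pi$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$ over $U$, every $\rho$ with $\mathrm{KL}(\rho\|\pi)<\infty$ satisfies*
$$\mathbb E_\rho[R^U_\delta]\ \ge\ c_-\,\breve G\Big(\mathrm{KL}(\rho\|\pi)+\log\frac d\zeta\Big).$$
*Moreover, for every $K\ge0$,*
$$\breve G(K)\ge\frac{m^2}{1+2\eta^2K}.\tag{4}$$

The posterior here may depend on $U$, so additional data do not help. By (4), reducing the risk of the zero predictor by a constant factor costs $\Omega(\delta^2d/\sigma_x^2)$ nats once $\delta^2d/\sigma_x^2\gg\log d$. This holds for every data distribution.

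**Theorem 3.3 (Gaussian priors attain the law).** *For every $K\ge0$ there is a prior $\pi=\mathcal N(0,\sigma_p^2I_d)$, with $\sigma_p\ge0$, such that for every $U$ some Gaussian $\rho$ satisfies*
$$\mathrm{KL}(\rho\|\pi)\le K,\qquad \mathbb E_\rho[R^U_\delta]\le c_+\,G(K).$$
*If $\pi$ and $\rho$ may be mixtures of two such Gaussians, then $G(K)$ can be replaced by any number larger than $\breve G(K)$.*

The two theorems agree up to the factor $c_+/c_-$ and $\log(d/\zeta)$ nats. For $K\ll d$, the inflated radius is about $\delta\sqrt{d/(2K)}$. Both theorems also apply with the empirical distribution of $\mathcal D$ in place of $\mathcal P$. They therefore determine the best attainable pairs $(\mathbb E_\rho r_\delta,\mathrm{KL}(\rho\|\pi))$, which are the two inputs of a PAC-Bayesian bound.

The inflation factor does not depend on the squared loss. Consider the adversarial loss $\sup_{\|\tilde x-x\|\le\delta}\phi(\tilde x^\top\theta,y)$, assumed measurable, where $\phi$ takes values in $[0,1]$. Define $R_\delta$ and $R^*$ from this loss, with $R^*(\infty)=R_0(0)$. Write $G_\Delta(K)=R^*(\Delta/a(K))$.

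**Theorem 3.4 (Radius inflation for bounded losses).** *Let $\varepsilon\in(0,1)$, $\delta_-=(1-\varepsilon)(1-1/d)\delta$ and $\delta_+=(1+2\varepsilon)\delta$. For every prior, with probability at least $1-\zeta$ over $U$, all $\rho$ of finite divergence satisfy*
$$\mathbb E_\rho[R^U_\delta]\ge\breve G_{\delta_-}\Big(\mathrm{KL}(\rho\|\pi)+\log\frac d\zeta\Big)-\frac{2\eta^2}{\varepsilon^2}.$$
*Conversely, for every $K>0$ and $v\in\mathbb R^d$ there is a centered isotropic Gaussian prior such that, for every $U$, some $\rho$ has $\mathrm{KL}(\rho\|\pi)\le K$ and*
$$\mathbb E_\rho[R^U_\delta]\le R_{\delta_+/a(K)}(v)+\frac{\eta^2+1/d}{\varepsilon^2}.$$

This covers the robust classification error and, after truncation, the adversarial exponential-family losses of Sabanayagam et al. From here on we return to the squared loss.

## 4 Limits of certificates and posteriors

### 4.1 Limits of the generalization certificate

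For $\lambda>0$, define
$$\Phi_\lambda(\pi)=\inf_\rho\Big\{\mathbb E_\rho[R^U_\delta]+\frac{\mathrm{KL}(\rho\|\pi)}\lambda\Big\}=-\frac1\lambda\log\mathbb E_\pi e^{-\lambda R_\delta^U},\qquad F(\lambda)=\inf_{K\ge0}\Big\{G(K)+\frac K\lambda\Big\}.\tag{5}$$
When $\mathcal P$ is the empirical distribution and $\lambda=nt$, the quantity $\Phi_\lambda(\pi)$ is the data-dependent part of (2) at the robust posterior. Sabanayagam et al. bound it by a log-determinant plus a quadratic form.

**Corollary 4.1 (Optimal data-dependent term).** *Fix any prior $\pi$. With probability at least $1-\zeta$ over $U$, for all $\lambda>0$,*
$$\Phi_\lambda(\pi)\ge c_-F(\lambda)-\frac{\log(d/\zeta)}\lambda .$$
*On the other hand, $\inf_{\sigma_p\ge0}\Phi_\lambda(\mathcal N(0,\sigma_p^2I_d))\le c_+F(\lambda)$. Finally, $F(\lambda)=m^2$ whenever $2\eta^2m^2\lambda\le1$.*

So the isotropic Gaussian prior, with its variance tuned, is asymptotically optimal among all priors. The term can still be lowered by taking $t$ large, but the CGF term then takes over. In the next statement, a hat marks a quantity computed from the empirical distribution of $\mathcal D$.

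**Theorem 4.2 (No tuning repairs the certificate).** *Let $y=x^\top\theta^*+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$ and $2\sigma^2=1$. Fix a sample $\mathcal D$, and suppose that*
$$T:=\frac{\delta^2d}{2n\,\hat\sigma_x^2\hat m^2}\in[4,\infty),\qquad 4\eta m\le\sqrt\zeta .$$
*For every prior, with probability at least $1-2\zeta$ over $U$, all $t>0$ and all $\rho$ satisfy*
$$\mathrm{Cert}(\rho,t)\ge\min\left\{\Big(\hat c_--2\hat\eta^2\log\frac d\zeta\Big)\hat m^2,\ \ \Big(1-\frac{1+\log T}T\Big)m^2\right\}.$$

Suppose the population and empirical second moments stay bounded and $n+\log d=o(\delta^2d)$. Then the right-hand side is $(1-o(1))\min\{\hat m^2,m^2\}$. This is true for every feature distribution and every $\theta^*$, including features of rank one.

### 4.2 Limits of the Bayes and robust posteriors

One might hope that the posteriors are good and only the certificate is loose. At any fixed temperature, this is not the case.

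**Theorem 4.3 (True risk in finite samples).** *For every $\mathcal P$, every prior, every $t>0$ and every training radius $\delta'\in[0,\delta]$,*
$$\mathbb E_{U,\mathcal D}\,\mathbb E_{q_{\delta'}}[R^U_\delta]\ \ge\ c_-\breve G(K_n)\ \ge\ \frac{c_-\,m^2}{1+2\eta^2K_n},\qquad K_n=(2+\eta)^2m^2nt+\log d .$$

Hence, in the regime just described, no valid certificate of any form can show that either posterior improves on zero by a constant factor.

We now find the exact limit. Fix a distribution $\mathcal P$ on $\mathbb R^k\times\mathbb R$ with finite second moments, and embed its features in $\mathbb R^d$ by a uniformly random isometry $V\in\mathbb R^{d\times k}$. This is the setting of Section 2.3, with $V$ the first $k$ columns of $U$. A predictor with norm $s=\|\theta\|$ and alignment $b=V^\top\theta/s$ has risk
$$H(b,s)=\mathbb E\big(|y-s\,x^\top b|+\delta s\big)^2 .$$
For $\|b\|\le1$, put $\Lambda(b)=\frac12\log\frac1{1-\|b\|^2}\in[0,\infty]$. For $\gamma>0$, define
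$$b_s=\arg\min_{\|b\|\le1}\big\{\gamma H(b,s)+\Lambda(b)\big\},\qquad \mathcal E(\gamma)=\inf_{s\ge0}H(b_s,s).\tag{6}$$
The minimizer is unique because $H(\cdot,s)$ is convex and $\Lambda$ is strictly convex on the open ball.

**Theorem 4.4 (Exact risk of the robust posterior under the best prior).** *Fix $\mathcal P$ and $\delta$, and let $n,d\to\infty$ with $nt/d\to\gamma\in(0,\infty)$.*

*(a) For every sequence of priors and every $\varepsilon>0$,*
$$q_\delta\big\{\theta:R^U_\delta(\theta)\le\mathcal E(\gamma)-\varepsilon\big\}\to0\quad\text{in probability.}$$

*(b) For the uniform prior on the sphere of radius $s$, we have $\mathbb E_{q_\delta}[R^U_\delta]\to H(b_s,s)$ in probability.*

Part (a) needs more than Theorem 3.2, because the true risk contains no KL penalty. A prior could try to improve its posterior by withholding mass from mediocre predictors, thereby forcing it onto good ones. Lemma C.1 shows that this is impossible without knowing the orientation. At a given norm, every prior favors weaker alignments over stronger ones by at least the exponential factor that the uniform prior does.

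## 5 A worked example

Let $k=1$, let $x=y$ be a uniform sign, and let $\delta<1$. Every observation gives the same loss function, $H(b,s)=(|1-sb|+\delta s)^2$. Adversarial training on a single observation therefore returns the optimal predictor, with risk $\delta^2$. The zero predictor has risk $1$.

**Risk at a given budget.** Here $R^*(\Delta)=\min\{1,\Delta^2\}$, so
$$G(K)=\min\Big\{1,\frac{\delta^2}{1-e^{-2K/d}}\Big\},\qquad F(\gamma d)=\min\Big\{1,\ \inf_{0<b<1}\Big(\frac{\delta^2}{b^2}+\frac{\Lambda(b)}\gamma\Big)\Big\}.$$

**Risk of the robust posterior.** Let $h_\gamma$ be the unique root in $(\delta,\infty)$ of $2\gamma h(h^2-\delta^2)=\delta^2$. We claim that
$$\mathcal E(\gamma)=\min\{1,h_\gamma^2\}.$$

Suppose $H(b_s,s)=h^2<1$ with $h\ge0$, and write $b=b_s$. Then $b>0$. Also $sb\le1$, since beyond that point both terms in (6) increase. Thus $h=1-s(b-\delta)$, which gives $b>\delta$ and $h\ge\delta/b$. The left derivative of the objective at its minimizer is nonpositive, so $2\gamma sh\ge b/(1-b^2)$. Therefore
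$$2\gamma h\ge\frac{b^2}{1-b^2}\ge\frac{\delta^2}{h^2-\delta^2},$$
which means $h\ge h_\gamma$.

Conversely, take $b=\delta/h_\gamma$ and $s=1/b$. The left derivative vanishes there and the right derivative is positive. So $b=b_s$ and $H(b,s)=h_\gamma^2$. The choice $s=0$ gives the value $1$, which completes the proof of the claim.

At $t=1$, some prior therefore makes the robust posterior asymptotically better than zero if and only if
$$\lim\frac nd>\frac{\delta^2}{2(1-\delta^2)} .$$

**Small radii.** Let $\delta\to0$ in these formulas, with $z=2\gamma/\delta^2$ fixed. Then
$$\mathcal E(\gamma)\to\min\{1,z^{-2/3}\},\qquad F(\gamma d)\to\min\{1,2z^{-1/2}\}.$$
The best robust posterior starts to learn at $z=1$. At the same temperature, the best data-dependent term falls below the null risk only with four times as many samples.

## 6 Discussion and Related Work

**Where the dimension enters.** Take $\pi=\mathcal N(0,\tau^2I_d)$ and $\rho=\mathcal N(v,\tau^2I_d)$, so that $\mathrm{KL}(\rho\|\pi)=\|v\|^2/(2\tau^2)$. The standard risk of $\rho$ is $R_0(v)+\tau^2\sigma_x^2$. Against an adversary who must move before $\theta$ is drawn, its risk is at most $R_\delta(v)+\tau^2(\sigma_x+\delta)^2$. Neither expression involves $d$. Against the adversary considered here, Minkowski's inequality gives
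$$\sqrt{\mathbb E_\rho R_\delta}\le\sqrt{R_\delta(v)}+\tau\sigma_x(1+1/\eta).$$
The dimension thus matters only when $\eta$ is small, which is the regime where our law is sharp. In that regime, useful robust prediction requires some feature directions to be much stronger than average, as in data of low effective rank.

**Scope.** Our bounds concern the risk of a sampled predictor, under a prior that does not know the orientation of the features. They do not cover the posterior mean or priors fitted to held-out data. They also do not cover PAC-Bayesian arguments that use a surrogate loss to certify a deterministic predictor [Xiao et al., 2023], or the averaged perturbations of Viallard et al. [2021].

**Limitations of information-based bounds.** Livni and Moran [2020] showed that PAC-Bayes cannot explain the learnability of thresholds. Livni [2023] proved dimension-dependent lower bounds on mutual information in stochastic convex optimization. His loss, like ours, contains a norm term and has dimension-free uniform convergence. Attias et al. [2024] treated conditional mutual information. These last two results allow distribution-dependent priors, which ours do not. All three construct particular hard problems, whereas Theorems 3.2 and 3.3 give the whole trade-off curve, with its leading constant, for every distribution.

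**Dimension and robustness.** The closest antecedent is Ghazi et al. [2021], who showed that learning halfspaces both robustly and privately needs a dimension-dependent sample size, although neither requirement alone does. A packing argument of that kind gives an order-$d$ KL bound on specially chosen distributions. It does not give the inflation law or Theorem 4.4. The observation that weights outside the data subspace harm robustness appears in Melamed et al. [2023]. Schmidt et al. [2018] proved statistical lower bounds that apply to all learners, while the example of Section 5 is statistically trivial. The function $R^*$ and its estimation are studied by Xing et al. [2021], Dohmatob and Scetbon [2023] and Ribeiro et al. [2023].

**Sources of the techniques.** The posterior in Theorem 3.3 is the Gaussian channel familiar from rate-distortion theory [Cover and Thomas, 2006]. Proving converses by isoperimetry goes back to the blowing-up method of Ahlswede et al. [1976]. Lemma C.1 is analogous to the monotonicity of the gap between annealed and quenched free energies for directed polymers [Comets and Yoshida, 2006], though its proof is different.

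## 7 Conclusion

A KL budget acts on an adversarial linear model by enlarging the attack radius, by the factor $(1-e^{-2K/d})^{-1/2}$. The dimension dependence in the certificates of Sabanayagam et al. therefore cannot be removed by changing the prior, the temperature or the CGF estimate. At a fixed temperature, it is a property of the robust posterior itself. Removing it requires information about the orientation of the features, a weaker adversary, or a colder posterior together with a certificate that does not charge for KL divergence.

# Supplementary Material

## A Proofs of the results in Section 3

We use three standard facts.

**Change of measure (Donsker–Varadhan).** For probability measures $\rho,\pi$ with finite divergence, and $f$ nonnegative or $\rho$-integrable,
$$\mathbb E_\rho f\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^f.\tag{7}$$

**Caps.** If $\omega$ is uniform on $S^{p-1}$, with $p\ge2$, and $a\in[0,1]$, then
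$$\Pr(\omega_1\ge a)\le(1-a^2)^{(p-1)/2}.\tag{8}$$
Indeed, $1-\omega_1^2$ has the law $\mathrm{Beta}(j,\frac12)$ with $j=(p-1)/2$. For $z\in[0,1]$, rescaling the variable of integration gives $\int_0^zr^{j-1}(1-r)^{-1/2}dr\le z^j\int_0^1r^{j-1}(1-r)^{-1/2}dr$.

**Lévy's isoperimetric inequality** [Ledoux, 2001, Section 2.1]. Let $A\subseteq S^{d-1}$ be a Borel set of uniform measure at least $1/2$, and let $\varphi\in[0,\pi/2]$. For uniform $\omega$,
$$\Pr(\text{the geodesic distance from }\omega\text{ to }A\text{ exceeds }\varphi)\le\Pr(\omega_1>\sin\varphi).\tag{9}$$

### A.1 Proof of Lemma 3.1

Write $\|w\|_\Sigma^2=\mathbb E(x^\top w)^2$, and consider the closed symmetric cone
$$C=\{w:\|w\|_\Sigma\le\sqrt2\,\eta\delta\|w\|\}.$$
A uniform unit vector $\omega$ has $\mathbb E\|\omega\|_\Sigma^2=\sigma_x^2/d=\eta^2\delta^2$. By Markov's inequality, $C$ contains at least half of the sphere.

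Put $\alpha(\theta)=\mathrm{dist}(\theta,C)/\|\theta\|$ and $\alpha(0)=0$. Since $C$ lies in no hyperplane, $\alpha<1$. Define
$$S(\theta)=\frac{d-1}2\log\frac1{1-\alpha(\theta)^2},\qquad J=(1-1/d)\,S .$$
By the definition of $a(\cdot)$, we have $\alpha=a\big(J/(1-1/d)^2\big)$. The function $a(\cdot)^2$ is concave and vanishes at $0$, so
$$\alpha(\theta)\le\frac{a(J(\theta))}{1-1/d}.\tag{10}$$

*Exponential moment.* A unit vector within geodesic distance $\varphi\le\pi/2$ of $C\cap S^{d-1}$ has $\alpha\le\sin\varphi$. By (8) and (9),
$$\Pr_U\big(\alpha(U^\top\theta)>a\big)\le(1-a^2)^{(d-1)/2}.$$
So $S(U^\top\theta)$ is stochastically dominated by a standard exponential variable. Hence
$$\mathbb E_Ue^{J(U^\top\theta)}\le\int_0^\infty e^{(1-1/d)z}e^{-z}dz=d.$$

*Risk.* The case $\theta=0$ is immediate. Otherwise, write $\theta=v+w$, where $w$ is a nearest point of $C$. Then $w$ is the orthogonal projection of $\theta$ onto the line $\mathbb Rw\subseteq C$, so $\|w\|\le\|\theta\|$. With $\alpha=\alpha(\theta)$, this gives
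$$\|v\|=\alpha\|\theta\|,\qquad\|w\|_\Sigma\le\sqrt2\,\eta\delta\|\theta\|.\tag{11}$$
By Minkowski's inequality and $\delta\|\theta\|\le\sqrt{R_\delta(\theta)}$,
$$\Big(\mathbb E\big(|y-x^\top v|+\delta\|\theta\|\big)^2\Big)^{1/2}\le\sqrt{R_\delta(\theta)}+\|w\|_\Sigma\le(1+\sqrt2\eta)\sqrt{R_\delta(\theta)} .$$
If $\alpha>0$, the left-hand side equals $\sqrt{R_{\delta/\alpha}(v)}$. If $\alpha=0$, then $v=0$ and it is at least $m$. In both cases, $R^*(\delta/\alpha)\le(1+\sqrt2\eta)^2R_\delta(\theta)$.

Finally, $R^*$ is nondecreasing, and the form of the loss gives $R^*(c\Delta)\ge c^2R^*(\Delta)$ for $0<c\le1$. Thus (10) implies $R^*(\delta/\alpha)\ge(1-1/d)^2G(J(\theta))$. ∎

### A.2 Proof of Theorem 3.2

By Lemma 3.1, Fubini's theorem and Markov's inequality, the event
$$\mathbb E_{\theta\sim\pi}\,e^{J(U^\top\theta)}\le d/\zeta\tag{12}$$
has probability at least $1-\zeta$. On this event, (7) gives $\mathbb E_\rho J(U^\top\theta)\le\mathrm{KL}(\rho\|\pi)+\log(d/\zeta)$ for all $\rho$. By Lemma 3.1 and Jensen's inequality,
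$$\mathbb E_\rho R^U_\delta\ge c_-\mathbb E_\rho\breve G(J(U^\top\theta))\ge c_-\breve G\big(\mathbb E_\rho J(U^\top\theta)\big).$$
The first claim follows because $\breve G$ is nonincreasing.

For (4), take any $v$ and $\Delta>0$. The triangle and Cauchy–Schwarz inequalities give
$$m\le\sqrt{R_0(v)}+\sigma_x\|v\|\le\sqrt{1+\sigma_x^2/\Delta^2}\,\sqrt{R_0(v)+\Delta^2\|v\|^2}\le\sqrt{1+\sigma_x^2/\Delta^2}\,\sqrt{R_\Delta(v)} .$$
Since $a(K)^2\le2K/d$, we obtain $G(K)\ge m^2/(1+2\eta^2K)$. The right-hand side is convex in $K$, so it also bounds $\breve G$ from below. ∎

### A.3 Proof of Theorem 3.3

If $G(K)=m^2$, take $\pi$ and $\rho$ to be the point mass at zero. Otherwise, let $a=a(K)>0$, let $v\ne0$ minimize the continuous coercive function $R_{\delta/a}$, and put $s=\|v\|/a$. Choose
$$\pi=\mathcal N\Big(0,\frac{s^2}dI_d\Big),\qquad\rho=\mathcal N\Big(Uv,\frac{(1-a^2)s^2}dI_d\Big).\tag{13}$$
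Then
$$\mathrm{KL}(\rho\|\pi)=\frac d2\big[(1-a^2)+a^2-1-\log(1-a^2)\big]=K .$$

By rotation invariance, we may evaluate the risk at $U=I_d$. Under $\rho$ we have $\mathbb E\|\theta\|^2=s^2$, and hence $\mathbb E\|\theta\|\le s$. Expanding the square gives
$$\mathbb E\big(|y-x^\top v|+\delta\|\theta\|\big)^2\le\mathbb E\big(|y-x^\top v|+\delta s\big)^2=R_{\delta/a}(v)=G(K).$$
Also,
$$\mathbb E\big(x^\top(\theta-v)\big)^2\le\sigma_x^2s^2/d=\eta^2\delta^2s^2\le\eta^2G(K).$$
Minkowski's inequality now yields $\mathbb E_\rho R_\delta\le(1+\eta)^2G(K)$.

The value $\breve G(K)$ is the infimum of $pG(K_1)+(1-p)G(K_2)$ over $p\in[0,1]$ and $K_1,K_2\ge0$ with $pK_1+(1-p)K_2=K$. Mix the two priors, and the two posteriors, with weights $p$ and $1-p$. The risk is linear in $\rho$ and the KL divergence is jointly convex, which proves the last claim. ∎

### A.4 Proof of Theorem 3.4

The adversarial loss of $\theta$ is the supremum of $\phi(\cdot,y)$ over the interval $x^\top\theta\pm\delta\|\theta\|$.

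*Lower bound.* Let $\theta\ne0$ and use the decomposition (11). By Chebyshev's inequality, $|x^\top w|\le\varepsilon\delta\|\theta\|$ except with probability $2\eta^2/\varepsilon^2$. When this holds, the interval of $\theta$ contains $x^\top v\pm(1-\varepsilon)\delta\|\theta\|$.

For $\alpha>0$, the latter is the interval of $v$ at radius $(1-\varepsilon)\delta/\alpha$. For $\alpha=0$, it contains $0$. Together with (10), this gives
$$R_\delta(\theta)\ge G_{\delta_-}(J(\theta))-2\eta^2/\varepsilon^2,$$
which also holds at $\theta=0$. Now argue on the event (12) as in Section A.2.

*Upper bound.* For $v=0$, use the point mass at zero. Otherwise use (13) with the given $v$, and again take $U=I_d$. By Chebyshev's inequality, $|x^\top(\theta-v)|\le\varepsilon\delta s$ except with probability $\eta^2/\varepsilon^2$. The Gaussian Poincaré inequality gives $\mathrm{Var}\|\theta\|\le s^2/d$, so $\|\theta\|\le(1+\varepsilon)s$ except with probability $1/(d\varepsilon^2)$.

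When both bounds hold, the interval of $\theta$ lies in $x^\top v\pm(1+2\varepsilon)\delta s$. This is the interval of $v$ at radius $\delta_+/a(K)$. ∎

## B Proofs of the finite-sample results in Section 4

### B.1 Proof of Corollary 4.1

Lemma 3.1, the definition of $F$ and $c_-\le1$ give $R_\delta(\theta)\ge c_-F(\lambda)-J(\theta)/\lambda$. On the event (12), therefore,
$$\mathbb E_\pi e^{-\lambda R^U_\delta}\le e^{-\lambda c_-F(\lambda)}\,d/\zeta\qquad\text{for all }\lambda>0.$$
This is the lower bound. The upper bound follows by inserting the posteriors of Theorem 3.3 into (5).

By (4), $G(K)\ge m^2-2\eta^2m^2K$. So when $2\eta^2m^2\lambda\le1$, the infimum defining $F$ is attained at $K=0$. ∎

### B.2 Proof of Theorem 4.2

*Case $t\le T$.* Apply Corollary 4.1 to the empirical distribution with $\lambda=nT=1/(2\hat\eta^2\hat m^2)$, for which $\hat F(\lambda)=\hat m^2$. Jensen's inequality gives $\psi\ge0$. So with probability at least $1-\zeta$, for all $\rho$ and all $t\le T$,
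$$\mathrm{Cert}(\rho,t)\ge\hat\Phi_{nT}(\pi)\ge\hat c_-\hat m^2-2\hat\eta^2\hat m^2\log(d/\zeta).$$

*Case $t>T$.* Fix $U$ and $\theta$, and abbreviate $R_0=R_0^U(\theta)$, which is at least $1/2$. Let $Q$ have the same feature marginal as $\mathcal P_U$, with $y\mid x\sim\mathcal N(x^\top\theta,\frac1{2t})$. The formula for the divergence between Gaussians gives
$$\mathrm{KL}(Q\|\mathcal P_U)=R_0-1+\frac1{2t}+\frac{\log t}2 .$$

Under $\mathcal P_U$, the residual is $\epsilon$ plus an independent variable. Its mean absolute value is therefore at least $\mathbb E|\epsilon|$, which exceeds $1/2$. Under $Q$, its mean absolute value is $\mathbb E|\epsilon|/\sqrt t\le\mathbb E|\epsilon|/2$, because $t\ge4$. Expanding the loss, we get
$$R^U_\delta(\theta)-\mathbb E_Q\ell_\delta\ge R_0-\frac1{2t}+\frac{\delta\|\theta\|}2 .$$

Apply (7) to the pair $Q,\mathcal P_U$ and the function $t(R^U_\delta(\theta)-\ell_\delta)$. With $\chi(t)=1-(1+\log t)/t\in(0,1)$, this yields
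$$\frac{\psi_\theta(t)}t\ge\Big(1-\frac1t\Big)R_0+\frac{t-1}{2t^2}-\frac{\log t}{2t}+\frac{\delta\|\theta\|}2\ge\chi(t)R_0+\frac{\delta\|\theta\|}2 .\tag{14}$$

If $\mathbb E_\pi\|\theta\|=\infty$, then $\psi(t)=\infty$ and we are done. Otherwise let $\bar\theta=\mathbb E_\pi\theta$ and $g=\mathbb E_{\mathcal P}[xy]$. Then $\|g\|\le\sigma_xm$ and $R_0^U(\theta)\ge m^2-2\theta^\top Ug$. Moreover,
$$\mathbb E_U(\bar\theta^\top Ug)^2=\|\bar\theta\|^2\|g\|^2/d\le(\eta m\delta\|\bar\theta\|)^2.$$
Since $4\eta m\le\sqrt\zeta$, Chebyshev's inequality gives $|\bar\theta^\top Ug|\le\delta\|\bar\theta\|/4$ with probability at least $1-\zeta$.

On that event, average (14) over $\pi$. As $\chi$ is increasing, for all $t>T$,
$$\mathrm{Cert}(\rho,t)\ge\frac{\psi(t)}t\ge\chi(t)m^2-\frac{\delta\|\bar\theta\|}2+\frac{\delta\,\mathbb E_\pi\|\theta\|}2\ge\chi(T)m^2 .$$
A union bound over the two events finishes the proof. ∎

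### B.3 Proof of Theorem 4.3

Let $B=\{\theta:\delta\|\theta\|\le m\}$ and $q=q_{\delta'}$. Outside $B$ the risk exceeds $m^2$, so we may assume $\pi(B)>0$. Let $\pi_B$ and $q_B$ be the measures conditioned on $B$. Lemma 3.1 and $c_-G\le m^2$ give
$$\mathbb E_qR^U_\delta\ge c_-\,\mathbb E_{q_B}G(J(U^\top\theta)).\tag{15}$$

The measure $q_B$ minimizes $nt\,\mathbb E_\rho r_{\delta'}+\mathrm{KL}(\rho\|\pi_B)$. Comparing with $\rho=\pi_B$ and using $r_{\delta'}\ge0$, we obtain
$$\mathrm{KL}(q_B\|\pi_B)\le nt\,\mathbb E_{\pi_B}r_{\delta'}.$$
For fixed $\theta\in B$, Minkowski's inequality gives
$$\big(\mathbb E_{U,\mathcal D}\,r_{\delta'}(\theta)\big)^{1/2}\le m+\sigma_x\|\theta\|/\sqrt d+\delta\|\theta\|\le(2+\eta)m .$$
By (7), Jensen's inequality and Lemma 3.1,
$$\mathbb E_{U,\mathcal D}\,\mathbb E_{q_B}J(U^\top\theta)\le(2+\eta)^2m^2nt+\log d=K_n .$$
Take expectations in (15), and use $G\ge\breve G$ together with the convexity and monotonicity of $\breve G$. This gives the first inequality. The second is (4). ∎

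## C Proof of Theorem 4.4

The key step is a statement about arbitrary measures on the sphere. "With high probability" means with probability tending to one as $d\to\infty$.

**Lemma C.1 (Every prior favors weaker alignment).** *Let $b,b'\in\mathbb R^k$ satisfy $\|b'\|<\|b\|\le1$, and let $0<\kappa<\Lambda(b)-\Lambda(b')$. The following holds for all sufficiently small $\varepsilon>0$. For any sequence of probability measures $\nu=\nu_d$ on $S^{d-1}$, put*
$$M(z,\varepsilon)=\nu\{\omega:\|V^\top\omega-z\|\le\varepsilon\}.$$
*Then $M(b,\varepsilon)\le e^{-\kappa d}M(b',4\varepsilon)$ with high probability over $V$.*

*Proof.* Write $a=\|b\|$ and $a'=\|b'\|$. For a unit vector $u\in\mathbb R^d$, let
$$N_u(\varepsilon)=\nu\{\omega:|u^\top\omega-a|\le\varepsilon\}.$$
Let $\mu$ be a median of $N_u(2\varepsilon)$ for uniform $u$. We compare both sides of the claim with this deterministic number.

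*Step 1: the left-hand side is at most $\mu$.* If $\|u-\tilde u\|\le\varepsilon$, then $N_u(\varepsilon)\le N_{\tilde u}(2\varepsilon)\le N_u(3\varepsilon)$. The sets $\{\tilde u:N_{\tilde u}(2\varepsilon)\le\mu\}$ and $\{\tilde u:N_{\tilde u}(2\varepsilon)\ge\mu\}$ each have measure at least $1/2$. By (8) and (9), a uniform $u$ is within $\varepsilon$ of a point of each set with high probability. In that case,
$$N_u(\varepsilon)\le\mu\le N_u(3\varepsilon).\tag{16}$$
The vector $Vb/a$ is uniform on the sphere, and $M(b,\varepsilon)\le N_{Vb/a}(\varepsilon)$. So $M(b,\varepsilon)\le\mu$ with high probability.

*Step 2: an auxiliary direction.* Given $V$, draw a uniform unit vector $w$ orthogonal to its range, and set
$$u=Vb'/a+\sqrt{1-a'^2/a^2}\;w,$$
$$W=\nu\{\omega:|u^\top\omega-a|\le3\varepsilon,\ \|V^\top\omega-b'\|\le4\varepsilon\}.$$
The law of $(V,u)$ is invariant under orthogonal maps. Hence $u$ is uniform and, given $u$, the law of $V$ is invariant under the orthogonal maps that fix $u$.

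Write $\omega=(u^\top\omega)u+\omega_\perp$. Since $V^\top u=b'/a$,
$$V^\top\omega=(u^\top\omega)\,b'/a+V^\top\omega_\perp,\qquad\mathbb E\big[\|V^\top\omega_\perp\|^2\,\big|\,u\big]\le\frac k{d-1}.$$
Given $u$, each $\omega$ counted in $N_u(3\varepsilon)$ is therefore also counted in $W$, except with probability at most $k/((d-1)\varepsilon^2)$. By Markov's inequality and (16), with high probability,
$$W\ge N_u(3\varepsilon)/2\ge\mu/2.$$

*Step 3: conditioning on $V$ instead.* Fix $V$ and a unit vector $\omega$ for which $z=V^\top\omega$ satisfies $\|z-b'\|\le4\varepsilon$. Then
$$u^\top\omega=z^\top b'/a+\sqrt{1-a'^2/a^2}\,\sqrt{1-\|z\|^2}\;\xi,$$
where $\xi$ is distributed as a coordinate of a uniform point on $S^{d-k-1}$. The event $u^\top\omega\ge a-3\varepsilon$ thus forces $\xi\ge\xi_\varepsilon$, for a number $\xi_\varepsilon$ that depends only on $b,b',\varepsilon$. As $\varepsilon\to0$,
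$$\xi_\varepsilon\to\xi_0=\sqrt{\frac{a^2-a'^2}{1-a'^2}},\qquad\text{and}\qquad1-\xi_0^2=\frac{1-a^2}{1-a'^2}=e^{-2(\Lambda(b)-\Lambda(b'))}.$$

Choose $\kappa'$ with $\kappa<\kappa'<\Lambda(b)-\Lambda(b')$. For small $\varepsilon$ and large $d$, inequality (8) bounds the probability of this event by $e^{-\kappa'd}$. Integrating over $\omega$ gives
$$\mathbb E[W\mid V]\le e^{-\kappa'd}M(b',4\varepsilon).$$
By Markov's inequality, $2W\le e^{-\kappa d}M(b',4\varepsilon)$ with high probability.

Combining the three steps, $M(b,\varepsilon)\le\mu\le2W\le e^{-\kappa d}M(b',4\varepsilon)$ with high probability. ∎

We now prove the theorem. Let $\hat H$ be the empirical version of $H$, so that $r_\delta(\theta)=\hat H(b,s)$. The loss is continuous in $(b,s)$ and has an integrable envelope on each compact set. By the uniform law of large numbers, $\hat H\to H$ uniformly on compact sets, in probability.

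**Part (a).** Fix $\varepsilon_0>0$ and consider
$$\mathcal K=\{(b,s):\|b\|\le1,\ s\ge0,\ H(b,s)\le\mathcal E(\gamma)-\varepsilon_0\}.$$
This set is compact, because $H$ is continuous and $H\ge\delta^2s^2$. It contains no point with $s=0$, because $\mathcal E(\gamma)\le m^2$. It therefore suffices to show that each $(b,s)\in\mathcal K$ has a fixed neighborhood whose posterior mass tends to zero in probability.

Fix such a point and put $b'=b_s$. Then $H(b,s)<\mathcal E(\gamma)\le H(b',s)$. Since $b'$ is the unique minimizer in (6), there is a $\kappa$ with
$$0<\gamma\big(H(b',s)-H(b,s)\big)<\kappa<\Lambda(b)-\Lambda(b').$$
In particular, $\|b'\|<\|b\|$. For $0<\varepsilon<s$, define
$$O=\{(z,\tilde s):\|z-b\|\le\varepsilon,\ |\tilde s-s|\le\varepsilon\},\qquad O'=\{(z,\tilde s):\|z-b'\|\le4\varepsilon,\ |\tilde s-s|\le\varepsilon\}.$$
We identify these with the corresponding sets of predictors. Take $\varepsilon$ small enough that Lemma C.1 applies and $\gamma(\sup_{O'}H-\inf_OH)<\kappa$.

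If the shell $\{\theta:|\|\theta\|-s|\le\varepsilon\}$ has prior mass zero, then $q_\delta(O)=0$. Otherwise, let $\nu$ be the law of $\theta/\|\theta\|$ under the prior conditioned on this shell. Lemma C.1 gives $\pi(O)\le e^{-\kappa d}\pi(O')$ with high probability.

On that event, either $\pi(O)=0$ or we may bound the normalizing constant in (1) from below by its part over $O'$. In both cases,
$$q_\delta(O)\le\exp\Big(-\kappa d+nt\big(\sup_{O'}\hat H-\inf_O\hat H\big)\Big).$$
The exponent divided by $d$ converges in probability to a negative number. Hence $q_\delta(O)\to0$ in probability.

**Part (b).** The case $s=0$ is trivial. For $s>0$, the alignment $b=V^\top\theta/s$ has prior density proportional to $(1-\|b\|^2)^{(d-k-2)/2}$ on the unit ball of $\mathbb R^k$. Its posterior density is therefore proportional to
$$\exp\Big(-(d-k-2)\big[\gamma H(b,s)+\Lambda(b)+e_d(b)\big]\Big),$$
where $\sup_b|e_d(b)|\to0$ in probability.

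Outside any neighborhood of $b_s$, the function $\gamma H(\cdot,s)+\Lambda$ exceeds its minimum by some $\tau>0$. On a small fixed ball around $b_s$, it exceeds its minimum by at most $\tau/2$. So the posterior law of $b$ concentrates at $b_s$. Since $H(\cdot,s)$ is continuous and bounded on the unit ball, $\mathbb E_{q_\delta}[R^U_\delta]\to H(b_s,s)$ in probability. ∎
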